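\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Gs}{G_\star}
\newcommand{\Gh}{\widehat G}
\newcommand{\ynat}{y^{\mathrm{nat}}}
\newcommand{\Rn}{R_{\mathrm{nat}}}
\newcommand{\dmin}{d_{\min}}
\newcommand{\lop}{\ell_1,\mathrm{op}}
\newcommand{\Hinf}{\mathcal H_\infty}
\newcommand{\Reg}{\mathrm{Regret}_T}
\newcommand{\Pall}{\Pi_{\mathrm{all}}}
\newcommand{\Ot}{\widetilde O}
\newcommand{\Tt}{\widetilde\Theta}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}

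\title{Non-Stochastic Control with Long Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the memory of a stable, partially observed linear system affects regret under adversarial disturbances and adversarial convex losses. The bounds of Simchowitz, Singh and Hazan grow polynomially with the lag at which the impulse response $G$ becomes negligible. For a known system, we replace that lag by the half moment $W=1+\sum_{1\le i<T}\sqrt{i+1}\,\|G^{[i]}\|$. The regret is $O(W\sqrt{T\log T})$ for convex losses and $\Ot(W^2)$ for strongly convex losses. The method is a proximal step anchored at all past iterates.

When the tail of $G$ decays as $n^{-a}$, the resulting exponents of $T$ are $\max\{\frac12,1-a\}$ and $\max\{0,1-2a\}$. For an unknown system and strongly convex losses we obtain the exponent $\frac{2a+1}{4a+1}$. All three are minimax optimal. For an unknown system with $d_u$ inputs and geometric decay on a time scale $\tau$, the minimax regret is $\Tt(\min\{(d_u^2\tau T^2)^{1/3},\,d_u\sqrt{\tau T/\alpha}\})$ for every curvature $\alpha\in[0,1]$. For an unknown system with polynomial tails and general convex losses, we improve the exponent but leave a gap to our lower bound.
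\end{abstract}

\section{Introduction}

In non-stochastic control, a learner steers the system
\begin{equation}\label{eq:lds}
x_{t+1}=A_\star x_t+B_\star u_t+w_t,\qquad y_t=C_\star x_t+e_t,\qquad x_1=0,
\end{equation}
while an adversary picks the disturbances $w_t,e_t$ and the convex losses. Simchowitz, Singh and Hazan \cite{SSH} proved four regret bounds for this problem. For convex losses they obtained $\sqrt T$ when the system is known and $T^{2/3}$ when it is not. For smooth, strongly convex losses and partly stochastic noise, they obtained $\operatorname{polylog}T$ and $\sqrt T$.

Their theorems allow the impulse response to decay at any rate. They pay for slow decay through a truncation length $h$, beyond which the response must be polynomially small in $T$. This length enters the four bounds with the powers $1$, $4/3$, $3$ and $3$.

That price can be prohibitive. Consider heat conduction in a rod, where $x_{t+1}[j]=\frac12(x_t[j-1]+x_t[j+1])$, the boundary values are $x_t[0]=u_t$ and $x_t[d_x+1]=0$, and the output is $x_t[1]$. The impulse response is bounded by the first-passage distribution of a simple random walk. Its tail beyond lag $n$ is therefore $O(n^{-1/2})$, and no faster rate holds uniformly in the length of the rod. For this decay function, all four bounds of \cite{SSH} exceed $T$.

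This paper improves the dependence on memory in all four theorems.
\begin{enumerate}
\item For a known system, the regret is governed by the \emph{half moment} of the impulse response (Theorems~\ref{thm:known} and~\ref{thm:fast}). With tails $n^{-a}$, the rates $\Ot(\sqrt T)$ and $\operatorname{polylog}T$ are attainable if and only if $a\ge1/2$. In particular, they are attainable for the rod.
\item For an unknown system, one algorithm handles every decay rate and every amount of curvature (Theorem~\ref{thm:unknown}). It needs no smoothness, no stochastic noise and no decay of the comparator. Its regret does not depend on the state or output dimension.
\item Lower bounds match these results up to logarithms (Theorem~\ref{thm:minimax}), except in the one case visible in Table~\ref{tab}.
\end{enumerate}

\noindent\textbf{Organization:} Section~\ref{sec:asm} gives the assumptions and Section~\ref{sec:param} the parametrization. Section~\ref{sec:main} states the algorithms and theorems. Sections~\ref{sec:known}--\ref{sec:fast} prove the upper bounds, and Appendix~\ref{app} proves the lower bounds.

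\subsection{Problem Setting}

\paragraph{Dynamical Model:} In \eqref{eq:lds}, $x_t\in\R^{d_x}$, $y_t\in\R^{d_y}$ and $u_t\in\R^{d_u}$. Put $\Gs^{[0]}=0$ and $\Gs^{[i]}=C_\star A_\star^{i-1}B_\star$ for $i\ge1$. Signals vanish at times $t\le0$, and $*$ denotes convolution. Then
\[
y=\ynat+\Gs*u,
\]
where $\ynat$, called Nature's $y$ in \cite{SSH}, is the output under zero input.

\paragraph{Interaction Model:} In round $t=1,\dots,T$, the learner sees $y_t$, plays $u_t$, and is then shown the loss function $\ell_t$. Its total cost is $J_T(\mathsf{alg})=\sum_t\ell_t(y_t,u_t)$. Disturbances and losses are fixed before play.

\paragraph{Policy Regret:} For a class $\Pi$ of controllers, $\Reg(\Pi)=J_T(\mathsf{alg})-\inf_{\pi\in\Pi}J_T(\pi)$. Each $\pi$ is run on the same disturbances and losses as the learner.

\subsection{Contributions}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.4}
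\begin{tabular}{|l|c|c|c|}
\hline
System and losses & \cite{SSH} & This paper & Lower bound (this paper)\\\hline
Known, convex & $\frac12+\frac1a$ & $\max\{\frac12,1-a\}$ & matching\\
Known, strongly convex & $\frac3a$ & $\max\{0,1-2a\}$ & matching\\
Unknown, convex & $\frac23+\frac2{3a}$ & $\frac{2a+1}{3a+1}$ & $\max\{\frac23,\frac{a+1}{2a+1}\}$\\
Unknown, strongly convex & $\frac12+\frac3a$ & $\frac{2a+1}{4a+1}$ & matching\\\hline
\end{tabular}
\caption{Exponent of $T$ when $\sum_{i\ge n}\|\Gs^{[i]}\|\le n^{-a}$, for fixed $d_u,d_y$ and arbitrary $d_x$. The column for \cite{SSH} substitutes the truncation lengths prescribed there, which were not tuned for such tails. That column and the second row assume comparators with geometric decay. Our other upper bounds need no decay of the comparator.}\label{tab}
\end{table}

Table~\ref{tab} summarizes the results for polynomial tails. The theorems also improve on \cite{SSH} under that paper's own truncation conditions. If $m$ is the memory of the comparator, the factor $h\sqrt m$ for a known system becomes $\sqrt{h\log T}$. For an unknown system, the factor in front of $T^{2/3}$ is at least $(d_u\max\{d_u,d_y\}h^4)^{1/3}$ in \cite{SSH}. It becomes $(d_u^2h)^{1/3}$, up to logarithms.

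\paragraph{Multi-anchor steps.} The usual analysis of learning with memory bounds the distance between iterates $i$ rounds apart by $i$ step lengths. This leads to the first moment $\sum_i i\|\Gs^{[i]}\|$, which is bounded only for $a>1$. We instead attach a proximal term to \emph{every} past iterate. An anchor of weight $c_i$ at lag $i$ costs about $i\,c_i$ over the whole game. In exchange, it caps the damage from that lag at about $T\|\Gs^{[i]}\|^2/c_i$. Tuning each $c_i$ separately gives $\sqrt T\sum_i\sqrt i\,\|\Gs^{[i]}\|$.

\paragraph{Unknown systems.} We write the comparator exactly as a linear function of the learner's own past inputs and outputs. The estimated system is then used only to compute gradients. Its error matters only in the $\Hinf$ norm, and it matters only quadratically under strong convexity.

\subsection{Prior Work}

\paragraph{Non-stochastic control.} The model is due to Agarwal et al.\ \cite{ABHKS}. Hazan, Kakade and Singh \cite{HKS} treated unknown, fully observed systems. Simchowitz \cite{S20} extended both fast rates of \cite{SSH} to fully adversarial noise, under geometric decay, using a variant of the online Newton step \cite{HAK}. Our Newton method follows his in building the preconditioner from the features. Under stochastic noise, Cassel, Cohen and Koren \cite{CCK} obtain $\sqrt T$ regret for unknown systems and convex losses.

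For a known, fully observed system, Xu \cite{Xu} competes with an $\ell_1$ ball of responses that share no decay rate, with regret $\Theta(\sqrt{T\log T})$. We use the analogous benchmark. Xu's reduction charges every change of the iterate a recovery cost, and it is tight up to a factor that depends on the system. Our subject is the dependence on the system.

\paragraph{Online learning with memory.} The movement-based analysis goes back to Anava, Hazan and Mannor \cite{AHM}. It was sharpened by Zhao et al.\ \cite{ZYWZ} and by Kumar, Dean and Kleinberg \cite{KDK}, whose bound for unbounded memory weights lag $i$ linearly in $i$. The closest update to ours that we know of is Banker mirror descent \cite{HDH}, which combines earlier iterates to cope with delayed bandit feedback. We constrain the current prediction rather than the parameter, as in \cite{LACL}.

\paragraph{Identification and lower bounds.} Our estimation stage draws on $\Hinf$ identification under Gaussian noise \cite{TBPR}, on adaptively designed periodic inputs \cite{WJ}, and on Lepski's selection rule \cite{Lep}. The lower bounds use the block argument for delayed feedback \cite{WO,KDK}, a hypercube argument as in \cite{Sha}, and the multiscale random walk of Dekel et al.\ \cite{DDKP}. A $T^{2/3}$ lower bound for bandit optimization with memory appears in \cite{SSNH}.

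\section{Assumptions and Regret Benchmark}\label{sec:asm}

Unmarked norms are Euclidean or operator norms, and $\lesssim$ hides universal constants. The symbols $\Ot$, $\widetilde\Omega$ and $\Tt$ also hide powers of $\log T$. We take $T\ge3$ and write $\dmin=\min\{d_u,d_y\}$. For a sequence of matrices $G$, let
\[
\psi_G(n)=\sum_{i\ge n}\|G^{[i]}\|,\qquad \|G\|_{\lop}=\psi_G(0),\qquad
\check G(\omega)=\sum_lG^{[l]}e^{-\ii\omega l},\qquad \|G\|_{\Hinf}=\sup_\omega\|\check G(\omega)\|.
\]
We write $G_{\le h}$ for the truncation of $G$ to lags at most $h$.

\begin{assumption}[Stability and bounded noise]\label{a1}
The learner knows $R_G,\Rn\ge1$ such that $1+\|\Gs\|_{\lop}\le R_G$ and $\|\ynat_t\|\le\Rn$ for all $t$.
\end{assumption}

\begin{assumption}[Losses]\label{a2}
The learner knows $L$ such that, for all $v,v'\in\R^{d_y+d_u}$ and $r=\max\{1,\|v\|,\|v'\|\}$,
\[
0\le\ell_t(v)\le Lr^2,\qquad |\ell_t(v)-\ell_t(v')|\le Lr\|v-v'\|.
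\]
For some $\alpha\ge0$, every function $\ell_t(y,u)-\frac\alpha2\|u\|^2$ is convex.
\end{assumption}

Both assumptions hold throughout. The case $\alpha=0$ is the convex setting of \cite{SSH}, and we then read $1/\alpha=\infty$. For $\alpha>0$ we require curvature only in the input. The growth condition forces $\alpha\le2L$.

\begin{definition}[Half moment]
For $G$ with $G^{[0]}=0$, let $W(G)=1+\sum_{i=1}^{T-1}\sqrt{i+1}\,\|G^{[i]}\|$.
\end{definition}

\paragraph{Linear dynamic controllers.} Such a controller $\pi$ is a linear time-invariant system from $y$ to $u$, started at rest. Let $M_\pi$ be its closed-loop impulse response from $e$ to $u$. The loop sees the disturbances only through $\ynat$, so $u^\pi=M_\pi*\ynat$; see also the proof of \cite[Theorem 1]{SSH}. Conversely, every finitely supported $M$ is the response of the controller $u=M*(y-\Gs*u)$. Fix $R_M\ge1$. Our benchmark is
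\[
\Pall=\{\pi:\|M_\pi\|_{\lop}\le R_M\}.
\]
For every decay function $\psi$ with $\psi(0)\le R_M$, it contains the benchmark $\Pi(\psi)=\{\pi:\psi_{M_\pi}\le\psi\}$ of \cite{SSH}. We abbreviate
\[
U=R_M\Rn,\qquad R=2R_GU.
\]
Every comparator has $\|u^\pi_t\|\le U$. Any input sequence bounded by $U$ gives $\|y_t\|\le R_GU$ and $\|(y_t,u_t)\|\le R$.

\section{Controller Parametrization}\label{sec:param}

Given features $z_t$ and matrices $\Theta=(\Theta^{[j]})_{j=0}^{T-1}$, write
\[
Z_t\Theta=\sum_{j=0}^{t-1}\Theta^{[j]}z_{t-j},\qquad \|\Theta\|_p=\Big(\sum_j\|\Theta^{[j]}\|_{\mathrm F}^p\Big)^{1/p}.
\]
We set $Z_t=0$ for $t\notin\{1,\dots,T\}$. If all $\|z_t\|\le1$, then $\|Z_t\Theta\|\le\|\Theta\|_1$. The first choice of features below is the disturbance response parametrization of \cite{SSH}. The second is the internal model form of a controller \cite{GM}, and it is available without knowing $\Gs$.

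\begin{lemma}[Exact representation]\label{lem:rep}
Let $\pi\in\Pall$, and suppose that the learner's inputs are bounded by $U$. For either choice
\begin{align}
z_t&=\ynat_t/\Rn, & D&=U\sqrt{\dmin},\label{eq:zk}\\
z_t&=(y_t/R_G,\ u_{t-1})/(2U), & D&=2RR_M\sqrt{\dmin},\label{eq:zu}
\end{align}
we have $\|z_t\|\le1$, and there is $\Theta_\star$ with $\|\Theta_\star\|_1\le D$ and $u_t^\pi=Z_t\Theta_\star$ for all $t\le T$.
\end{lemma}

\begin{proof}
Let $M=M_\pi$, so that $\sum_j\|M^{[j]}\|_{\mathrm F}\le\sqrt{\dmin}R_M$. For \eqref{eq:zk}, take $\Theta_\star^{[j]}=\Rn M^{[j]}$. For \eqref{eq:zu}, the learner's signals satisfy $u^\pi=M*y-(M*\Gs)*u$, and $(M*\Gs)^{[0]}=0$. Take $\Theta_\star^{[j]}=2U\,[\,R_GM^{[j]},\ -(M*\Gs)^{[j+1]}\,]$ and use $\|XY\|_{\mathrm F}\le\|X\|_{\mathrm F}\|Y\|$.
\end{proof}

For $G$ with $G^{[0]}=0$, define $H_G^{[0]}=\binom{0}{I}$ and $H_G^{[i]}=\binom{G^{[i]}}{0}$ for $i\ge1$. This operator maps inputs to output--input pairs. Let $g_t$ be a subgradient of $\ell_t$ at the pair $(y_t,u_t)$ that was actually realized.

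\begin{lemma}[Linearization]\label{lem:lin}
Suppose that the learner's inputs $u$ and another input sequence $u^\star$ are bounded by $U$. Fix $N\ge0$ and put $\Delta_t=(u_t-u_t^\star)\mathbf 1\{t>N\}$. Then $\|g_t\|\le LR$, and the learner's cost exceeds that of $u^\star$ by at most
\[
2LR^2N+\sum_{t>N}\ip{g_t}{(H_{\Gs}*\Delta)_t}-\frac\alpha2\sum_t\|\Delta_t\|^2.
\]
\end{lemma}

\begin{proof}
Assumption~\ref{a2} gives $\|g_t\|\le LR$ and bounds the excess cost of the first $N$ rounds by $LR^2N$. In a later round, the excess is at most $\ip{g_t}{(H_{\Gs}*(u-u^\star))_t}-\frac\alpha2\|\Delta_t\|^2$. The inputs of the first $N$ rounds contribute at most $LR\cdot R_G\cdot2UN=LR^2N$ to the sum of these inner products.
\end{proof}

\section{Algorithmic Description \& Main Results}\label{sec:main}

Put $p=1+1/\log T$ and $\Phi(\Theta)=\frac{e^2\log T}2\|\Theta\|_p^2$. Let $B(\Theta,\Theta')=\Phi(\Theta)-\Phi(\Theta')-\ip{\nabla\Phi(\Theta')}{\Theta-\Theta'}$. In the updates below, sums over the lag $i$ run over $0\le i<T$.

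\begin{algo}[Multi-anchor mirror descent]\label{alg:md}
The inputs are a start time $N$, a model $\Gh$ with $\Gh^{[0]}=0$, a choice of features, and a radius $D$. Set $\Theta_s=0$ for $s\le N+1$, and
\[
\gamma_i=\|H_{\Gh}^{[i]}\|,\qquad c_i=\frac{LR\gamma_i}{D}\sqrt{\frac{T}{8(i+1)\log T}}.
\]
For $t=N+1,\dots,T$:
\begin{enumerate}
\item Play $u_t=Z_t\Theta_t$, and observe $\ell_t$ and $y_{t+1}$.
\item Set $a_{t,i}=(H_{\Gh}^{[i]})^\top g_t$ if $t-i>N$, and $a_{t,i}=0$ otherwise.
\item Update
\begin{equation}\label{eq:update}
\Theta_{t+1}=\mathop{\rm argmin}_{\|Z_{t+1}\Theta\|\le U}\ \sum_i\Big(\ip{a_{t,i}}{Z_{t-i}\Theta}+c_iB(\Theta,\Theta_{t-i})\Big).
\end{equation}
\end{enumerate}
\end{algo}

For an unknown system, the model comes from the following experiment. Adversarial noise can concentrate in a narrow frequency band, so the experiment shifts input power toward the frequencies where the output has been large.

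\begin{algo}[Estimation]\label{alg:est}
The inputs are a length $1\le N\le T$ and a confidence $\delta\in(0,1)$. Put
\[
\iota=\log(6T/\delta),\qquad S=4R_G\sqrt\iota,\qquad \eps_k=1100\,R_Gd_u\iota^2\sqrt{k/N}.
\]
Let $\mathcal K$ be the set of $k\in\{1,2,4,\dots\}$ with $\eps_k\le R_G$. For each $k\in\mathcal K$ in turn, let $n=\lfloor N/(18\iota k)\rfloor$. For $j=1,\dots,4k$, let $\omega_{k,j}=\pi(2j-1)/(8k)$ and $q_{1,j}=1/(4k)$. Run blocks $b=1,\dots,n$ of $9k$ rounds each, with time inside a block indexed by $s=1,\dots,9k$:
\begin{enumerate}
\item Draw independent uniform unit vectors $\xi_{b,j}\in\R^{d_u}$, and play $u_s=\frac U{2\sqrt\iota}\sum_j\sqrt{q_{b,j}}\,\xi_{b,j}\cos(\omega_{k,j}s)$.
\item Compute $Y_{b,j}=\frac{2\sqrt\iota}U\cdot\frac1{4k}\sum_{s=k+1}^{9k}y_se^{-\ii\omega_{k,j}s}$ and $X_{b,j}=Y_{b,j}/\sqrt{q_{b,j}}$.
\item Set $q_{b+1,j}=q_{b,j}+\|Y_{b,j}\|^2/\big(n\max\{S^2,\sum_{j'}\|Y_{b,j'}\|^2\}\big)$.
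\end{enumerate}
After the last block, set $\widehat K_{k,j}=\frac{d_u}n\sum_b\mathbf 1\{\|X_{b,j}\|\le\sqrt nS\}\,X_{b,j}\xi_{b,j}^\top$.

Since $|\mathcal K|\le2\iota$, all of this takes at most $N$ rounds. Play $0$ in any that remain. Call a real filter $F$ \emph{$k$-feasible} if it is supported on lags $1,\dots,k$, has $\|F\|_{\lop}\le R_G-1$, and satisfies
\[
\|\check F(\omega_{k',j})-\widehat K_{k',j}\|\le3\eps_{k'}\qquad\text{for all }k'\in\mathcal K\text{ with }k'\ge k\text{, and all }j.
\]
Return a $k$-feasible $\Gh$ for the smallest $k\in\mathcal K$ that admits one. If there is none, return $\Gh=0$.
\end{algo}

All optimization steps in this paper are convex programs of size polynomial in $T$, $d_u$ and $d_y$. The analysis assumes that they are solved exactly.

\subsection{Main Results for Non-Stochastic Control}

\begin{theorem}[Known system]\label{thm:known}
Algorithm~\ref{alg:md} with $N=0$, $\Gh=\Gs$ and the choice \eqref{eq:zk} satisfies
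\[
\Reg(\Pall)\le6LR_GR_M^2\Rn^2\cdot W(\Gs)\sqrt{\dmin T\log T}.
\]
\end{theorem}

If $\psi_{\Gs}(h+1)\le R_G/\sqrt T$, then $W(\Gs)\lesssim R_G\sqrt h$. This gives the comparison with \cite[Theorem 2]{SSH} stated in the introduction. By Cauchy--Schwarz, $W(\Gs)^2\le R_G\big(1+\sum_{i\ge1}(i+1)\|\Gs^{[i]}\|\big)$, so the theorem also implies the first-moment bound.

\begin{theorem}[Unknown system]\label{thm:unknown}
Run Algorithm~\ref{alg:est} for $N$ rounds, and then Algorithm~\ref{alg:md} with the resulting $\Gh$ and the choice \eqref{eq:zu}. Let
\[
\epsilon=\min_{h\ge1}\Big\{\frac{\psi_{\Gs}(h+1)}{R_G}+d_u\iota^2\sqrt{\frac hN}\Big\}.
\]
With probability at least $1-\delta$,
\[
\Reg(\Pall)\lesssim LR^2\Big(N+T\min\Big\{\epsilon,\frac{LR_G^2\epsilon^2}\alpha\Big\}+R_MR_G\,\epsilon\sqrt{NT}\Big).
\]
\end{theorem}

Given $N$, the algorithm uses neither $\alpha$ nor the decay of $\Gs$. To compare with \cite[Theorems 3 and 5]{SSH}, suppose that $\psi_{\Gs}(h+1)\le R_G/\sqrt T$ and $\delta=T^{-2}$. The choices $N\approx(d_u^2hT^2)^{1/3}$ and $N\approx R_Gd_u\sqrt{LhT/\alpha}$, when at most $T$, give respectively
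\[
LR^2\cdot\Ot\Big((d_u^2hT^2)^{1/3}+R_MR_Gd_u\sqrt{hT}\Big)
\qquad\text{and}\qquad
LR^2R_G\big(R_M+\sqrt{L/\alpha}\big)\cdot\Ot\big(d_u\sqrt{hT}\big).
\]

\subsection{Fast Rates under Strong Convexity}

Strong convexity does not give logarithmic regret against a full $\ell_1$ ball of responses \cite{Xu}. We therefore return to the benchmark $\Pi(\psi)$ for this result.

\begin{algo}[Multi-anchor Newton step]\label{alg:ons}
Run Algorithm~\ref{alg:md} with $N=0$, $\Gh=\Gs$ and the features \eqref{eq:zk}, with two changes. First, restrict $\Theta$ to lags $j<m$, and view it as a vector $\theta\in\R^{md_ud_y}$. Second, set $c_i=\gamma_i/(W(\Gs)\sqrt{i+1})$ and $A_s=I$ for $s\le1$, and replace \eqref{eq:update} by
\begin{gather*}
A_{t,i}=A_{t-i}+(i+1)Z_{t-i}^\top Z_{t-i},\qquad A_{t+1}=\frac{\sum_ic_iA_{t,i}}{\sum_ic_i},\qquad
\theta_{t+1}=\mathop{\rm argmin}_{\|Z_{t+1}\theta\|\le U}F_t(\theta),\\
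F_t(\theta)=\sum_i\Big(\ip{a_{t,i}}{Z_{t-i}(\theta-\theta_{t-i})}+\frac{\alpha c_i}2\|\theta-\theta_{t-i}\|_{A_{t,i}}^2\Big),
\end{gather*}
where $\|x\|_A^2=x^\top Ax$.
\end{algo}

\begin{theorem}[Fast rate for a known system]\label{thm:fast}
Let $\alpha>0$ and $\psi(0)\le R_M$, and let $1\le m\le T$ satisfy $\psi(m)\le R_M/T$. Then Algorithm~\ref{alg:ons} satisfies
\[
\Reg(\Pi(\psi))\lesssim\frac{L^2R^2}\alpha\,W(\Gs)^2\,m\,d_ud_y\log T.
\]
\end{theorem}

In contrast to \cite[Theorem 4]{SSH}, the length $m$ depends only on the comparator and may be much shorter than the memory of the system.

\subsection{Minimax Rates}

Normalize $\Rn=R_M=1$, $R_G=2$, $L=6$ and $\alpha\in[0,1]$. Let $\varphi$ be positive and non-increasing with $\varphi(1)=1$. Let $\mathcal C(\varphi,\alpha)$ be the set of instances, of any state dimension, that satisfy Assumptions~\ref{a1} and~\ref{a2} and have $\psi_{\Gs}(n)\le\varphi(n)$ for all $n\ge1$. Write $\mathsf K(\varphi,\alpha)$ and $\mathsf U(\varphi,\alpha)$ for the minimax expected regret against $\Pall$ on this set, when $\Gs$ is known and unknown respectively. Lower bounds for unknown systems assume $d_y\ge d_u+2$.

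\begin{theorem}[Minimax regret]\label{thm:minimax}
There is a universal $c_0>0$ such that the following hold for $T\ge1/c_0$.
\begin{enumerate}
\item[(a)] If $T\ge2\dmin$, then for every $\varphi$,
\[
\mathsf K(\varphi,0)=\Tt\Big(\max_{1\le h\le T/(2\dmin)}\varphi(h)\sqrt{\dmin hT}\Big).
\]
\item[(b)] If $T\ge d_u^2$, then for every $\varphi$,
\[
\mathsf U(\varphi,1)=\Tt\Big(\max_{1\le h\le T}\min\big\{T\varphi(h)^2,\ d_u\sqrt{hT}\big\}\Big).
\]
\item[(c)] If $\varphi(n)=e^{-(n-1)/\tau}$ with $\tau\ge1$ and $d_u^2\tau\log^2T\le c_0T$, then for every $\alpha\in[0,1]$,
\[
\mathsf U(\varphi,\alpha)=\Tt\Big(\min\big\{(d_u^2\tau T^2)^{1/3},\ d_u\sqrt{\tau T/\alpha}\big\}\Big).
\]
\item[(d)] If $\varphi(n)=n^{-a}$, with $a>0$, $d_u$ and $d_y$ fixed, then the last two columns of Table~\ref{tab} hold as $T\to\infty$. The strongly convex rows use $\alpha=1$. The second row uses the benchmark $\Pi(\psi)$, where $\psi(n)=\rho^n$ for any fixed $\rho\in(0,1)$.
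\end{enumerate}
\end{theorem}

The authors of \cite{SSH} ask whether prior knowledge of the decay can be removed. For $\alpha=1$, fixed dimensions and a given $N$, Theorem~\ref{thm:unknown} yields regret $\Ot(N+TN^{-2a/(2a+1)})$ for all $a$ at once. This trade-off cannot be improved.

\begin{proposition}[Price of not knowing the decay]\label{prop:adapt}
Fix $a>0$, let $T$ be large and let $1\le N\le T$. Suppose that a learner who is not given $\Gs$ has expected regret at most $N$ on every instance in $\mathcal C(n^{-a},1)$ with $\Gs=0$. Then the sum of $N$ and its worst-case expected regret on $\mathcal C(n^{-a},1)$ is $\widetilde\Omega(TN^{-2a/(2a+1)})$.
\end{proposition}

In particular, no learner attains the exponent $\frac{2a+1}{4a+1}$ for two values of $a$. A similar obstruction is known for bandits with unknown smoothness \cite{LC}.

\section{Analysis for Known System}\label{sec:known}

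We analyze Algorithm~\ref{alg:md} with an arbitrary model, since the unknown case needs this generality.

\begin{proposition}\label{prop:md}
Run Algorithm~\ref{alg:md} with either choice in Lemma~\ref{lem:rep}, and suppose that $\|u_t\|\le U$ for $t\le N$. Let $\eps=\|\Gh-\Gs\|_{\Hinf}$. Then
\[
\Reg(\Pall)\le2LR^2N+3LRD\,W(\Gh)\sqrt{T\log T}+T\min\Big\{2LRU\eps,\ \frac{L^2R^2\eps^2}{2\alpha}\Big\}.
\]
\end{proposition}

Theorem~\ref{thm:known} is the case $N=0$, $\eps=0$ and $D=U\sqrt{\dmin}$.

The proof uses two facts. First, for $1<p\le2$, the function $\frac12\|\cdot\|^2$ on $L_p$ is $(p-1)$-strongly convex with respect to the $L_p$ norm \cite{BCL}. The same holds for our norm $\|\cdot\|_p$, because Euclidean spaces embed isometrically in $L_p$. Since $\|\Theta\|_p\le\|\Theta\|_1\le e\|\Theta\|_p$, we get
\begin{equation}\label{eq:breg}
B(\Theta,\Theta')\ge\tfrac12\|\Theta-\Theta'\|_1^2,\qquad B(\Theta,0)\le4\|\Theta\|_1^2\log T.
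\end{equation}
Second, every real sequence $(b_s)$ satisfies
\begin{equation}\label{eq:tele}
\sum_{t=N+1}^T(b_{t-i}-b_{t+1})=\sum_{s=N+1-i}^{N+1}b_s-\sum_{s=T+1-i}^{T+1}b_s.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:md}]
The constraint in \eqref{eq:update} keeps all inputs bounded by $U$. Fix $\pi\in\Pall$, take $\Theta_\star$ from Lemma~\ref{lem:rep}, and apply Lemma~\ref{lem:lin} with $u^\star=u^\pi$. Then $J_T(\mathsf{alg})-J_T(\pi)-2LR^2N$ is at most
\[
\underbrace{\sum_{t>N}\sum_i\ip{a_{t,i}}{Z_{t-i}(\Theta_{t-i}-\Theta_\star)}}_{\text{learning error}}
+\underbrace{\sum_{t>N}\ip{g_t}{((H_{\Gs}-H_{\Gh})*\Delta)_t}-\frac\alpha2\sum_t\|\Delta_t\|^2}_{\text{model error}}.
\]

\emph{Model error.} Let $x=(\sum_t\|\Delta_t\|^2)^{1/2}\le2U\sqrt T$. By Cauchy--Schwarz and Parseval's identity, the model error is at most $LR\sqrt T\eps x-\frac\alpha2x^2$. This is bounded by the last term of the proposition.

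\emph{Learning error.} Let $b_s=B(\Theta_\star,\Theta_s)\ge0$. The point $\Theta_\star$ is feasible in \eqref{eq:update}. We combine first-order optimality of $\Theta_{t+1}$ with the identity
\[
\ip{\nabla\Phi(\Theta_{t+1})-\nabla\Phi(\Theta_{t-i})}{\Theta_\star-\Theta_{t+1}}=b_{t-i}-b_{t+1}-B(\Theta_{t+1},\Theta_{t-i})
\]
and with \eqref{eq:breg}. This gives
\[
\sum_i\ip{a_{t,i}}{Z_{t-i}(\Theta_{t+1}-\Theta_\star)}\le\sum_ic_i\Big(b_{t-i}-b_{t+1}-\tfrac12\|\Theta_{t+1}-\Theta_{t-i}\|_1^2\Big).
\]
Lags with $\gamma_i=0$ contribute nothing, and we omit them. For the others, $\|a_{t,i}\|\le LR\gamma_i$ gives
\[
\ip{a_{t,i}}{Z_{t-i}(\Theta_{t-i}-\Theta_{t+1})}\le\frac{(LR\gamma_i)^2}{2c_i}+\frac{c_i}2\|\Theta_{t+1}-\Theta_{t-i}\|_1^2.
\]
When we add these inequalities, the squared distances cancel. Now sum over $t$ and use \eqref{eq:tele}. Since $b_s\le4D^2\log T$ for $s\le N+1$, the learning error is at most
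\[
\sum_i\Big(4(i+1)c_iD^2\log T+\frac{T(LR\gamma_i)^2}{2c_i}\Big)=LRD\sqrt{8T\log T}\,\sum_i\sqrt{i+1}\,\gamma_i.
\]
The last sum equals $W(\Gh)$.
\end{proof}

\section{Analysis for Unknown System}\label{sec:unknown}

\subsection{Estimation of the Markov Operator}

We use a form of Pinelis's inequality \cite{Pin}, and include its short proof.

\begin{lemma}\label{lem:pin}
Let $\chi_1,\dots,\chi_n$ be martingale differences in a Euclidean space, with $\|\chi_b\|\le r_b$ for predictable $r_b$. For every fixed $V>0$,
\[
\Pr\Big[\ \Big\|\sum_b\chi_b\Big\|>\sqrt{2V\iota}\ \text{ and }\ \sum_br_b^2\le V\Big]\le2e^{-\iota}.
\]
\end{lemma}

\begin{proof}
Let $\E\chi=0$ and $\|\chi\|\le r$. Then $\|x+\chi\|^2\le\|x\|^2+r^2+2\ip x\chi$. The right side lies between $(\|x\|-r)^2$ and $(\|x\|+r)^2$, and its mean is their midpoint. The function $s\mapsto\cosh(\kappa\sqrt s)$ is increasing and convex, so $\E\cosh(\kappa\|x+\chi\|)\le\cosh(\kappa\|x\|)\cosh(\kappa r)$. Iterating gives $\E\big[\cosh(\kappa\|\sum_b\chi_b\|)\,e^{-\kappa^2\sum_br_b^2/2}\big]\le1$. Apply Markov's inequality with $\kappa=\sqrt{2\iota/V}$.
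\end{proof}

\begin{lemma}[Accuracy on the grid]\label{lem:grid}
With probability at least $1-\delta$, Algorithm~\ref{alg:est} has $\|u_t\|\le U$ for all $t\le N$, and for all $k\in\mathcal K$ and all $j$,
\[
\|\widehat K_{k,j}-\check G_{\star,\le k}(\omega_{k,j})\|\le\eps_k+2\psi_{\Gs}(k+1).
\]
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:pin} once for each round and twice for each pair $(k,j)$. That makes at most $3T$ applications, so the total failure probability is at most $6Te^{-\iota}=\delta$.

\emph{Amplitudes.} Each block increases $\sum_jq_{b,j}$ by at most $1/n$, so this sum never exceeds $2$. Condition on the earlier blocks and apply Lemma~\ref{lem:pin} with $V=2$ to the sum that defines $u_s$. This gives $\|u_s\|\le U$. Let $\mathcal E$ be the event that this holds in all $N$ rounds.

Fix $k$. On $\mathcal E$ we have $\|y_s\|\le R_GU$. The exponentials $e^{\ii\omega_{k,j}s}$ are orthogonal on any $8k$ consecutive integers, so Bessel's inequality gives $\sum_j\|Y_{b,j}\|^2\le16R_G^2\iota=S^2$. Now fix $j$ as well, and drop it from the notation. On $\mathcal E$, the update reads $q_{b+1}=q_b(1+\|X_b\|^2/(nS^2))$. We have $q_{n+1}/q_1\le8k\le T$ and $\min\{x,1\}\le\log_2(1+x)$. Therefore
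\begin{equation}\label{eq:pot}
\sum_b\min\{\|X_b\|^2,nS^2\}\le2\iota nS^2\qquad\text{on }\mathcal E.
\end{equation}

\emph{Signal and nuisance.} Let $\omega=\omega_{k,j}$. By linearity, $X_b=K\xi_b+\eta_b$, where
\[
K=\frac1{4k}\sum_{s=k+1}^{9k}e^{-\ii\omega s}\sum_{l=1}^{s-1}\Gs^{[l]}\cos(\omega(s-l)).
\]
The vector $\eta_b$ is determined by $\ynat$, the earlier blocks, and the vectors $\xi_{b,j'}$ with $j'\ne j$. We use the filtration that reveals all of these before $\xi_b$. Then $\eta_b$ is predictable, and $\xi_b$ is independent of the past.

Since $\sum_{s=k+1}^{9k}e^{-2\ii\omega s}=0$, the lags $l\le k$ contribute exactly $\check G_{\star,\le k}(\omega)$ to $K$. The other lags contribute at most $2\psi_{\Gs}(k+1)$ in norm. Also $\|K\|\le2R_G\le S/2$. It remains to show that $\|\widehat K-K\|\le\eps_k$.

\emph{Concentration.} Because $k\in\mathcal K$, we have $n\ge4$ and $n\ge N/(36\iota k)$. Call block $b$ \emph{good} if $\|\eta_b\|\le\sqrt nS/2$, which is a predictable event, and \emph{bad} otherwise. A good block has $\|X_b\|\le\sqrt nS$, so the estimator retains it. A bad block has $\|X_b\|\ge\sqrt nS/4$. By \eqref{eq:pot}, on $\mathcal E$ there are at most $32\iota$ bad blocks, and
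\[
\sum_{b\text{ good}}\|\eta_b\|^2\le4\iota nS^2+nS^2/2\le5\iota nS^2.
\]
Decompose
\[
\widehat K-K=\frac Kn\sum_b(d_u\xi_b\xi_b^\top-I)+\frac{d_u}n\sum_{b\text{ good}}\eta_b\xi_b^\top+\frac{d_u}n\sum_{b\text{ bad}}\big(\mathbf 1\{\|X_b\|\le\sqrt nS\}X_b-K\xi_b\big)\xi_b^\top.
\]
The first two sums are martingales. Their increments have Frobenius norm at most $d_u$ and $\|\eta_b\|\mathbf 1\{b\text{ good}\}$ respectively, so Lemma~\ref{lem:pin} applies with $V=nd_u^2$ and $V=5\iota nS^2$. Each term of the third sum has norm at most $\frac54\sqrt nS$. Hence
\[
\|\widehat K-K\|\le\frac{d_uS}{\sqrt n}\Big(\sqrt{\iota/2}+\sqrt{10}\,\iota+40\iota\Big)\le\frac{44\,d_uS\iota}{\sqrt n}\le\eps_k.\qedhere
\]
\end{proof}

\begin{lemma}[Accuracy and memory of the model]\label{lem:model}
Let $\epsilon$ be as in Theorem~\ref{thm:unknown}. On the event of Lemma~\ref{lem:grid},
\[
\|\Gh-\Gs\|_{\Hinf}\lesssim R_G\epsilon,\qquad W(\Gh)\lesssim\frac{R_G\,\epsilon\sqrt N}{d_u\iota^2}.
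\]
\end{lemma}

\begin{proof}
Let $k$ be the smallest power of two with $\psi_{\Gs}(k+1)\le\eps_k$, and let $h$ attain the minimum that defines $\epsilon$. If $k\le2h$, then $\eps_k\le\sqrt2\eps_h$. Otherwise $\eps_k=\sqrt2\eps_{k/2}<\sqrt2\psi_{\Gs}(k/2+1)\le\sqrt2\psi_{\Gs}(h+1)$. In both cases $\eps_k\lesssim R_G\epsilon$.

We claim that $\Gh$ is supported on lags at most $k$ and that $\|\Gh-\Gs\|_{\Hinf}\le11\eps_k$. The lemma then follows, because $W(\Gh)\le R_G\sqrt{k+1}\lesssim\eps_k\sqrt N/(d_u\iota^2)$.

If $k\notin\mathcal K$, then $k$ exceeds every element of $\mathcal K$, and $\|\Gh-\Gs\|_{\Hinf}\le2R_G\le2\eps_k$. So the claim holds in this case.

If $k\in\mathcal K$, let $F=G_{\star,\le k}$. For $k'\ge k$ in $\mathcal K$, Lemma~\ref{lem:grid} gives
\[
\|\check F(\omega_{k',j})-\widehat K_{k',j}\|\le\eps_{k'}+2\psi_{\Gs}(k'+1)+\sum_{k<l\le k'}\|\Gs^{[l]}\|\le\eps_{k'}+2\psi_{\Gs}(k+1)\le3\eps_{k'}.
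\]
Thus $F$ is $k$-feasible, and $\Gh$ is supported on lags at most $k$. Both filters are real, so the transform of $\Gh-F$ has norm at most $6\eps_k$ at all the points $\pm\omega_{k,j}$. Every frequency is within $\pi/(8k)$ of one of these points. By Bernstein's inequality for trigonometric polynomials of degree $k$, the derivative of this transform has norm at most $k\|\Gh-F\|_{\Hinf}$. Hence $\|\Gh-F\|_{\Hinf}\le6\eps_k/(1-\pi/8)\le10\eps_k$. Finally, $\|F-\Gs\|_{\Hinf}\le\psi_{\Gs}(k+1)\le\eps_k$.
\end{proof}

\subsection{Regret Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:unknown}]
On the event of Lemma~\ref{lem:grid}, Proposition~\ref{prop:md} applies with $D=2RR_M\sqrt{\dmin}$. Substitute the two bounds of Lemma~\ref{lem:model}, and use $2R_GU=R$ and $\sqrt{\dmin\log T}\le d_u\iota^2$.
\end{proof}

\section{Fast Rate for Known System}\label{sec:fast}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
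Write $W=W(\Gs)$ and fix $\pi\in\Pi(\psi)$. Let $\theta_\star$ consist of the first $m$ lags of $\Rn M_\pi$. Then $\|Z_t\theta_\star\|\le U$ and $\|\theta_\star\|^2\le\dmin U^2$. Replacing $u^\pi_t$ by $u_t^\star=Z_t\theta_\star$ changes the comparator's cost by at most $T\cdot LR\cdot R_G\Rn\psi(m)\le LR^2/2$.

Put $\Delta_s=Z_s(\theta_s-\theta_\star)$. We have $\sum_i(i+1)c_i=1$, so the curvature term of Lemma~\ref{lem:lin} can be shared among the lags. The excess cost over $u^\star$ is then at most $\sum_tr_t$, where
\[
r_t=\sum_i\Big(\ip{a_{t,i}}{\Delta_{t-i}}-\frac{\alpha(i+1)c_i}2\|\Delta_{t-i}\|^2\Big).
\]
Let $b_s=\frac\alpha2\|\theta_\star-\theta_s\|_{A_s}^2$. By the definition of $A_{t,i}$, we have $F_t(\theta_\star)=-r_t+\sum_ic_ib_{t-i}$. The quadratic $F_t$ has Hessian $\alpha(\sum_ic_i)A_{t+1}$, and $\theta_\star$ is feasible. Hence $F_t(\theta_\star)\ge F_t(\theta_{t+1})+\sum_ic_ib_{t+1}$, which gives
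\begin{equation}\label{eq:ons}
r_t\le\sum_ic_i(b_{t-i}-b_{t+1})-F_t(\theta_{t+1}).
\end{equation}

To bound the last term, minimize each summand of $F_t$ separately and without the constraint. Omitting lags with $\gamma_i=0$, we obtain
\[
-F_t(\theta_{t+1})\le\sum_i\frac{(LR\gamma_i)^2}{2\alpha c_i}\operatorname{tr}\big(A_{t,i}^{-1}Z_{t-i}^\top Z_{t-i}\big)
=\frac{(LRW)^2}{2\alpha}\sum_ic_i\operatorname{tr}\big(I-A_{t,i}^{-1}A_{t-i}\big).
\]
The equality uses $\gamma_i^2=W^2(i+1)c_i^2$. Let $\Lambda_s=\log\det A_s$. By the inequality $1-x\le-\log x$ and the concavity of $\log\det$,
\[
\sum_ic_i\operatorname{tr}\big(I-A_{t,i}^{-1}A_{t-i}\big)\le\sum_ic_i(\log\det A_{t,i}-\Lambda_{t-i})\le\sum_ic_i(\Lambda_{t+1}-\Lambda_{t-i}).
\]
We have $\|Z_s\|^2\le m$, and $Z_s=0$ for $s\le0$. Induction then gives $I\preceq A_{t+1}\preceq(1+tm)I$, so $0\le\Lambda_s\le md_ud_y\log(1+mT)$ for $s\le T+1$.

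Sum \eqref{eq:ons} over $t$, apply \eqref{eq:tele} to both $(b_s)$ and $(\Lambda_s)$, and use $\sum_i(i+1)c_i=1$. This yields
\[
\sum_tr_t\le\frac\alpha2\dmin U^2+\frac{(LRW)^2}{2\alpha}\,md_ud_y\log(1+mT).
\]
Since $\alpha\le2L$, the second term dominates both the first term and the truncation error, up to a constant.
\end{proof}

\section{Concluding Remarks}

Anchoring at every past iterate makes lag $i$ cost $\sqrt i$. This gives the optimal exponent for polynomial tails in three of the four settings of \cite{SSH}. In the fourth, an unknown system with general convex losses, our bound is optimal in $T$, $\tau$ and $d_u$ under geometric decay. Its exponent for polynomial tails remains open between $\max\{\frac23,\frac{a+1}{2a+1}\}$ and $\frac{2a+1}{3a+1}$.

We have treated stable systems, as the main theorems of \cite{SSH} do, and have not pursued their extension to pre-stabilized systems. Our updates also store all past iterates, so they cost more per round than gradient descent. It would be useful to know whether logarithmically many anchors suffice.

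\appendix
\section{Lower Bounds and Minimax Rates}\label{app}

Every system below has a finite impulse response, so it is realized by a shift register. We take $w_t=0$ and $e_t=\ynat_t$. Every comparator has the form $u_t=M\ynat_t$ with $\|M\|\le1$. The bounds therefore hold against $\Pall$ and against every $\Pi(\psi)$ with $\psi(0)\ge1$. Learners may be randomized and may use unbounded inputs.

\subsection{Regret Lower Bound for Known Systems}

\begin{proposition}\label{prop:lbk}
Let $1\le h\le T/(2\dmin)$. Even if $\Gs$ is known, every learner has, on some instance in $\mathcal C(\varphi,\alpha)$, expected regret
\[
\gtrsim\min\big\{\varphi(h)\sqrt{\dmin hT},\ \dmin h\,\varphi(h)^2/\alpha\big\}.
\]
\end{proposition}

\begin{proof}
Let $d=\dmin$ and $n=\lfloor T/(2dh)\rfloor\ge T/(4dh)$. The system is the pure delay $y_t[j]=\ynat_t[j]+\varphi(h)u_{t-h}[j]$ for $j\le d$. Divide the first $(nd+1)h$ rounds into blocks of length $h$. For $b\le nd$, let $j(b)=1+(b\bmod d)$ and draw an independent uniform sign $\sigma_b$. On block $b$, let $\ynat_t$ be the $j(b)$-th basis vector. On block $b+1$, let
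\[
\ell_t(y,u)=\big(2+\sigma_b\,y[j(b)]\big)_++\tfrac\alpha2\|u\|^2.
\]
Wherever they have not been specified, $\ynat_t=0$ and $\ell_t=\frac\alpha2\|u\|^2$.

The learner's outputs on block $b+1$ depend only on inputs chosen before $\sigma_b$ is revealed. Its expected cost is therefore at least $2hnd$.

Let $\Sigma_j=\sum_{b:j(b)=j}\sigma_b$. For $s\in[0,1]$, consider the comparator with $u_t[j]=-s\operatorname{sign}(\Sigma_j)\ynat_t[j]$ for $j\le d$, and with all other coordinates zero. Its outputs have entries in $[-2,2]$, so the positive part is inactive. Its expected cost is at most $2hnd-s\varphi(h)h\sum_j\E|\Sigma_j|+\alpha s^2T/2$.

Khintchine's inequality gives $\E|\Sigma_j|\ge\sqrt{n/2}$. The expected regret is thus at least $sX-\alpha s^2T/2$, where $X=\varphi(h)\sqrt{dhT/8}$. Take $s=\min\{1,X/(\alpha T)\}$.
\end{proof}

\subsection{Regret Lower Bound for Unknown Systems}

Put $d=d_u$, $\lambda=1+\log_2T$ and $c=10^{-5}$.

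\begin{proposition}\label{prop:lbu}
Let $h\ge1$ be an integer, and let $\eps>0$, $\mu\ge0$ and $\beta\in[\alpha,1]$ satisfy
\begin{equation}\label{eq:cond}
\eps\le\frac\beta2,\qquad \eps+\mu\le\varphi(h),\qquad h(\eps+\mu)\le c\eps T,\qquad \eps^4T\le\frac{c\,\beta\max\{\beta,\mu\}\,d^2h}{\lambda^3}.
\end{equation}
Then $\mathsf U(\varphi,\alpha)\ge V/500$, where $V=T\eps^2/\beta$.
\end{proposition}

\begin{proof}
\emph{The instances.} For $\theta\in\{\pm\eps/\sqrt d\}^d$, the output is $(\frac12,y_t',y_t'')$, padded with zeros, where
\[
y_t'=\nu_t+\frac1h\sum_{i=1}^h\ip\theta{u_{t-i}},\qquad y_t''=\mu u_{t-h}.
\]
Thus $\ynat_t=(\frac12,\nu_t,0)$. In every round the loss is
\[
\ell(y,u)=(1+y')_++\|\mu u-y''\|+\tfrac\beta2\|u\|^2+(\|u\|-1)_+^2.
\]
Call the noise \emph{admissible} if $\max_t|\nu_t|\le\frac12$. In that case the instance belongs to $\mathcal C(\varphi,\alpha)$.

The comparator plays the constant $u_\theta=-\theta/\beta$, which it can produce from the first output because $\|u_\theta\|\le\frac12$. Let $T'=T-h\ge T/2$, and define
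\[
\mathcal R=\sum_{t\le T'}\Big(\tfrac\beta2\|u_t-u_\theta\|^2+\mu\|u_t-u_{t-h}\|+(\|u_t\|-1)_+^2\Big).
\]
We claim that for admissible noise,
\begin{equation}\label{eq:RR}
\Reg\ge\mathcal R-\frac{h\eps^2}{2\beta}-\frac{h\mu\eps}\beta\ge\mathcal R-cV.
\end{equation}
Indeed, $(1+y')_+\ge1+y'$, with equality for the comparator. After this replacement, $u_t$ contributes $\kappa_t\ip\theta{u_t}+\frac\beta2\|u_t\|^2$ to the total of the first and third loss terms, where $\kappa_t=\min\{1,(T-t)/h\}$. The excess over $u_\theta$ equals $\frac\beta2\|u_t-u_\theta\|^2$ when $t\le T'$, and it is at least $-\eps^2/(2\beta)$ otherwise. The comparator pays the second loss term only in the first $h$ rounds, and it never pays the fourth. This proves \eqref{eq:RR}.

\emph{The noise.} We interleave $h$ independent copies of the multiscale walk of \cite{DDKP}. For $t\ge1$, let $2^v$ be the largest power of two that divides $\lceil t/h\rceil$, and define the parent $t^-=t-2^vh$. Set $\zeta_t=0$ for $t\le0$. For $t\ge1$, let the increments $\zeta_t-\zeta_{t^-}$ be independent $\mathcal N(0,\sigma^2)$ variables, with $\sigma^2=h/(100\lambda^2)$. Put $\nu_t=\frac1h\sum_{i=1}^h\zeta_{t-i}$.

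There are at most $\lambda$ values of $v$. For a fixed $v$ and a fixed residue of $t$ modulo $h$, the intervals $(t^-,t]$ are disjoint. Consequently:
\begin{enumerate}
\item[(i)] each $\zeta_t$ is a sum of at most $\lambda$ increments;
\item[(ii)] each time is the parent of at most $\lambda$ times;
\item[(iii)] $\sum_{t\le T'}\|u_t-u_{t^-}\|\le\lambda\sum_{t\le T'}\|u_t-u_{t-h}\|$.
\end{enumerate}
The $h$ terms of $\nu_t$ are independent, so (i) gives $\operatorname{Var}\nu_t\le1/(100\lambda)$. The noise is therefore admissible except with probability $2Te^{-12.5\lambda}\le0.01$.

\emph{Low regret limits information.} Let $I=\sum_{t\le T'}\|u_t-u_{t^-}\|^2$. By (ii),
\begin{equation}\label{eq:energy}
I\le4\lambda\sum_{t\le T'}\|u_t\|^2\le8\lambda(2\mathcal R+V)/\beta.
\end{equation}
Comparing $u_t$ and $u_{t^-}$ with their projections onto the unit ball gives
\[
\|u_t-u_{t^-}\|^2\le6\|u_t-u_{t^-}\|+3(\|u_t\|-1)_+^2+3(\|u_{t^-}\|-1)_+^2.
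\]
With (ii), (iii) and $\mu\le1$, this gives $\mu I\le6\lambda\mathcal R$. Together the two bounds show that
\[
\mathcal R\le V/100\quad\Longrightarrow\quad I\le I_0:=9\lambda V/\max\{\beta,\mu\}.
\]

\emph{Testing.} After $u_t$ is played, reveal $o_t=\ip\theta{u_t}+\zeta_t$. These values and the inputs determine all of the learner's observations. Given the past and $u_t$, the value $o_t$ is Gaussian with mean $o_{t^-}+\ip\theta{u_t-u_{t^-}}$ and variance $\sigma^2$.

Run the learner for $T'$ rounds, but stop just before any input that would take the running sum in $I$ above $I_0$. Let $Q_\theta$ be the law of the stopped transcript, and let $\theta^j$ be $\theta$ with coordinate $j$ negated. The chain rule and \eqref{eq:cond} give
\[
\frac1d\sum_j\mathrm{KL}(Q_\theta\,\|\,Q_{\theta^j})\le\frac1d\cdot\frac{4\eps^2}d\cdot\frac{I_0}{2\sigma^2}\le1800c\le\frac18.
\]
Draw $\theta$ uniformly. By Pinsker's and Jensen's inequalities, the total variation distance between $Q_\theta$ and $Q_{\theta^j}$ is at most $1/4$ on average over $\theta$ and $j$. So any estimator based on the stopped transcript gets at least a $3/8$ fraction of the signs of $\theta$ wrong in expectation.

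Consider the estimator that reports the signs of $-\sum_{t\le T'}u_t$ when the run is not stopped, and arbitrary signs otherwise. Suppose that $\mathcal R\le V/100$, so that the run is not stopped. By Jensen's inequality, each wrong coordinate contributes at least $\frac\beta2T'\eps^2/(d\beta^2)\ge V/(4d)$ to $\mathcal R$. Hence at most a $1/25$ fraction of the signs is wrong. It follows that $\Pr[\mathcal R>V/100]\ge\frac38-\frac1{25}\ge\frac13$.

Discard the inadmissible noise sequences and average. There are then a fixed $\theta$ and a fixed admissible noise sequence for which $\mathcal R>V/100$ with probability at least $0.3$. By \eqref{eq:RR}, the expected regret on this instance is at least $0.003V-cV\ge V/500$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}}

In Theorem~\ref{thm:unknown}, take $\delta=T^{-2}$. The inputs never exceed $U\sqrt T$ in norm, so the failure event adds $O(1)$ to the expected regret. Also $\epsilon\sqrt{NT}\le\min\{T\epsilon,\,N+T\epsilon^2\}$. Hence, for all $h\ge1$ and $1\le N\le T$,
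\begin{equation}\label{eq:ub}
\mathsf U(\varphi,\alpha)=\Ot\big(N+T\min\{\bar\epsilon,\bar\epsilon^2/\alpha\}\big),\qquad\text{where }\bar\epsilon=\varphi(h+1)+d\sqrt{h/N}.
\end{equation}
Grouping the lags dyadically also gives
\begin{equation}\label{eq:W}
W(G_{\star,\le h_0})\le1+\sum_{2^k\le h_0}2^{(k+1)/2}\varphi(2^k)\lesssim\log T\cdot\max_{h\le h_0}\sqrt h\,\varphi(h)\qquad(1\le h_0\le T).
\end{equation}

\paragraph{Part (a).} The lower bound is Proposition~\ref{prop:lbk}. For the upper bound, let $h_0=\lfloor T/(2\dmin)\rfloor$. Apply Proposition~\ref{prop:md} with $N=0$, the features \eqref{eq:zk} and $\Gh=G_{\star,\le h_0}$. Its second term is controlled by \eqref{eq:W}. Its third term is $\lesssim T\varphi(h_0)\le2\varphi(h_0)\sqrt{\dmin h_0T}$.

\paragraph{Part (b).} Given $h\le T$, let $h'=\lceil ch/2\rceil$. For $T\ge2/c$ we have $h'\le\min\{h,cT\}$. Proposition~\ref{prop:lbu} applies with $h'$ in place of $h$, with $\mu=0$ and $\beta=1$, and with
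\[
\eps^2=\min\Big\{\varphi(h)^2/4,\ \sqrt{cd^2h'/(\lambda^3T)}\Big\}.
\]
This gives the lower bound. For the upper bound, let $h\le T$ be the largest integer with $T\varphi(h)^2\ge d\sqrt{hT}$. It exists because $\varphi(1)=1$ and $T\ge d^2$. The maximum in (b) is at least $d\sqrt{hT}$, and $T\varphi(h+1)^2\le2d\sqrt{hT}$. Apply \eqref{eq:ub} with $N=\lceil d\sqrt{hT}\rceil\le T$.

\paragraph{Part (c).} For the upper bound, apply \eqref{eq:ub} with $h=\lceil\tau\log T\rceil$ and with $N$ equal to the claimed rate, rounded up. For the lower bound, take
\[
h=\lfloor\tau\rfloor,\qquad x=\frac{d^2h}T,\qquad \mu=\frac16,\qquad \beta=\max\{\alpha,x^{1/3}\},\qquad \eps=\frac{(\beta x)^{1/4}}{30\lambda^{3/4}}.
\]
We check the four conditions in \eqref{eq:cond}. The first holds because $x\le\beta^3$. The second holds because $\eps+\mu\le1/5\le1/e\le\varphi(h)$. The third holds for small $c_0$, because $h/T\le x\le c_0/\log^2T$ and $\eps\ge x^{1/3}/(30\lambda^{3/4})$. The fourth holds because $30^{-4}\le c/6$. Proposition~\ref{prop:lbu} now gives the lower bound $\widetilde\Omega(T\sqrt{x/\beta})$, which is the claimed rate.

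\paragraph{Part (d).} The first and fourth rows of Table~\ref{tab} follow from (a) and (b). In (b), the maximum is attained at $h\asymp T^{1/(4a+1)}$.

For the second row, the upper bound is Theorem~\ref{thm:fast} with $m=O(\log T)$, combined with \eqref{eq:W}. The lower bound is Proposition~\ref{prop:lbk} with $h=1$ and with $h=\lfloor T/(2\dmin)\rfloor$.

For the third row, the upper bound is \eqref{eq:ub} with $h=\lceil T^{1/(3a+1)}\rceil$ and $N=\lceil T^{(2a+1)/(3a+1)}\rceil$. The parameters of part (c) with $h=1$ and $\alpha=0$ give the lower exponent $2/3$. The lower exponent $\frac{a+1}{2a+1}$ follows from Proposition~\ref{prop:lbu} with $h=\lceil T^{1/(2a+1)}\rceil$, $\mu=0$, $\eps^2=ch^{-2a}/\lambda^3$ and $\beta=2\eps$.\qed

\subsection{Proof of Proposition~\ref{prop:adapt}}

Use the construction of Proposition~\ref{prop:lbu} with $\mu=0$, $\beta=1$, $h=\lceil N^{1/(2a+1)}\rceil$ and $\eps^2=ch^{-2a}/\lambda^3$. For large $T$ the first three conditions in \eqref{eq:cond} hold, and therefore so does \eqref{eq:RR}. Fix any $\theta$ in the hypercube. We compare it with the parameter $0$, for which $\Gs=0$.

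Under the parameter $0$ and admissible noise, the regret against $u=0$ is at least $\frac12\sum_t\|u_t\|^2$. By Markov's inequality, the event $\mathcal A=\{\sum_{t\le T'}\|u_t\|^2\le20N\}$ then has probability at least $0.89$.

Stop the run just before $\mathcal A$ would fail. By the first inequality in \eqref{eq:energy}, the stopped transcripts satisfy
\[
\mathrm{KL}(Q_0\,\|\,Q_\theta)\le\frac{\eps^2\cdot80\lambda N}{2\sigma^2}=\frac{4000\,cN}{h^{2a+1}}\le0.04.
\]
Their total variation distance is thus at most $0.15$. Under $\theta$, with probability at least $0.73$, the event $\mathcal A$ holds and the noise is admissible.

If $160N>T\eps^2$, the claim is immediate. Otherwise, on $\mathcal A$,
\[
\mathcal R\ge\tfrac12\big(\eps\sqrt{T'}-\sqrt{20N}\big)^2\ge T\eps^2/16.
\]
By \eqref{eq:RR}, some admissible instance then has expected regret $\gtrsim T\eps^2=\widetilde\Omega(TN^{-2a/(2a+1)})$.\qed

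\end{document}
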